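# Optimal Tail Prefactors for Dispatching Light-Tailed Jobs to Parallel FCFS Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

Nudge and Boost algorithms lower the response time tail of a light-tailed queue by letting short jobs pass long ones. This paper determines how much of this gain remains when no queue may be reordered. Poisson arrivals are sent to $k$ identical First-Come-First-Served (FCFS) servers by a dispatcher that sees the workloads and the type of the incoming job, which may be its exact size.

For non-lattice job sizes with an exponential moment of order above the optimal decay rate, we find the infimum of the tail prefactor over all dispatchers with a steady state. It is an explicit constant times the values of two separate average cost problems. For any light-tailed job size distribution, its heavy traffic limit is the value of a deterministic periodic control problem.

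We also introduce the *Leash* algorithm, which dedicates a server to each of $k$ size classes of equal load while controlling the gaps between the workloads. In heavy traffic its asymptotic tail improvement ratio over Least-Work-Left is at least $1-k(q_1\cdots q_k)^{1/k}$, where $q_j$ is the fraction of jobs in class $j$. This value is optimal for two servers. For two job types and any $k$ we determine exactly when it is optimal. In the remaining two-type cases, oscillating gaps do strictly better.

## 1. Introduction

Dispatching is the task of assigning each arriving job, immediately and irrevocably, to one of several servers with their own queues. When these queues are served in FCFS order, the choice of server is the only way to influence the response time $R$ of a job. Three well-known dispatching algorithms are:

- Random, which picks a server uniformly at random,
- Size-Interval-Task-Assignment (SITA), which dedicates each server to a range of job sizes (Harchol-Balter et al. 1999),
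- Least-Work-Left (LWL), which picks the server with the smallest workload and is equivalent to a central FCFS queue.

The express lane of a supermarket is a form of SITA. It lets a customer with a few items leave before others who came earlier, although nobody is passed within a line. This paper asks whether such lanes can make long response times less likely, and by how much.

For a single server with light-tailed job sizes, tail optimization is by now well understood. Under FCFS the tail $P[R>t]$ decays at the best possible exponential rate, but the Nudge algorithm achieves a smaller *prefactor* (Grosof et al. 2021). Job types suffice for this (Van Houdt 2022, Charlet and Van Houdt 2024, 2026). The prefactor is minimized by $\gamma$-Boost when sizes are known (Yu and Scully 2024) and by a Gittins policy when they are not (Harlev et al. 2025). Yu et al. (2025) showed that Boost remains optimal in heavy traffic for $k$ servers with a central queue. All these algorithms reorder a queue.

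Our starting point is a pair of observations by Charlet and Van Houdt (2024). Consider two job types with probabilities $p$ and $1-p$, mean sizes $s_1<s_2$ and overall mean size one. Their Theorem 2 shows that the asymptotic tail improvement ratio (ATIR) of Nudge\*$(M_{opt})$ over FCFS tends in heavy traffic to

$$1-s_1^{-ps_1}\,s_2^{-(1-p)s_2}. \tag{1}$$

Their Section 7 shows numerically that dedicating servers to small jobs harms the tail, since it lowers the decay rate even below that of Random.

We show that dedicated servers help once the gaps between their workloads are controlled. A lane that is kept shorter than another by a fixed amount acts as a boost for its jobs. If the short type accounts for the load of a whole number of servers, this achieves the full improvement (1), now measured against LWL.

Earlier work on dispatching shows that LWL is optimal, for instance for the mean, when nothing is known about the incoming job (Daley 1987). Its tail was studied by Sadowsky and Szpankowski (1995). The closest work to ours is that of Xie et al. (2024), who minimize the *mean* response time in heavy traffic by deliberately unbalancing FCFS queues. We are not aware of an earlier result on the optimal prefactor in this setting.

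The contributions are as follows.

1. At a fixed load, for non-lattice sizes satisfying the moment assumption (A) below, we show that the infimum of the prefactor factorizes. One factor concerns idling and the other concerns the gaps between the workloads (Theorem 1).
2. For any light-tailed size distribution, any types and any $k$, we identify the heavy traffic limit of this infimum (Theorem 2).
3. We introduce Leash and give a closed form guarantee on its heavy traffic ATIR (Theorem 3). The guarantee is optimal for $k=2$, and its distance to the optimum vanishes as $k\to\infty$ (Theorem 4).
4. For two types we determine when fixed gaps are optimal in heavy traffic. If the load of the short type, counted in servers, stays away from the integers, then fixed gaps miss (1) by $\Theta(1/k)$. Oscillating gaps reduce this to $\Theta(k^{-4/3})$, which is best possible (Theorem 5).

Section 2 presents the model. Sections 3 and 4 treat a fixed load and heavy traffic. Section 5 addresses the optimality of Leash, Section 6 considers two job types and Section 7 concludes. The proofs of Lemmas 2 to 6 are in the E-companion, Sections EC.1 to EC.5.

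## 2. Model and Algorithms

There are $k\ge2$ servers of unit speed, each with its own FCFS queue. Jobs arrive according to a Poisson process with rate $\lambda$. Job $n$ has a type $L_n$, in some Borel space, and a size $S_n>0$. The pairs $(L_n,S_n)$ are i.i.d. and independent of the arrival times. Known sizes correspond to $L=S$. We set $E[S]=1$, assume $\rho=\lambda/k<1$, and write

$$m(\theta)=E[e^{\theta S}],\qquad s(L)=E[S\mid L].$$

Let $W_n\in[0,\infty)^k$ be the workloads found by job $n$. The dispatcher picks a server $J_n$, possibly at random, using $L_n$ and the entire past. The past includes $W_n$ and the sizes of earlier jobs. The response time is $R_n=W_{n,J_n}+S_n$.

An *algorithm* is such a dispatcher together with a steady state in which it is jointly stationary with the input. We drop the index $n$ for steady state variables. By PASTA, $W$ also has the time-stationary distribution.

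Let $\bar W$ be the average of the $k$ workloads and $I$ the number of idle servers. The *offsets* $X=W-\bar W\mathbf 1$ lie in $H=\{x\in\mathbb R^k:\sum_i x_i=0\}$. A dispatcher is *$B$-capped* if it only uses servers with offset at most $B\geq 0$. For instance, LWL is $0$-capped.

A *busy cycle* starts when a job finds all servers empty. Drawing $J$ from its conditional distribution given $(W,L)$ turns any algorithm into a *Markov* algorithm with the same distributions of $W$ and $R$. The empty state can be reached in one step from any state, so a Markov algorithm has i.i.d. busy cycles of finite mean.

Throughout we make the following assumption.

**(A)** The equation $\lambda(m(\gamma/k)-1)=\gamma$ has a root $\gamma>0$, and $m(\gamma')<\infty$ for some $\gamma'>\gamma$.

It holds at every load for bounded sizes, and at all sufficiently high loads for light-tailed sizes. As $R\ge S$, the moment condition is close to necessary for $R$ to decay at rate $\gamma$.

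Let $Z$ be the workload of the M/G/1 queue with arrival rate $\lambda$ and sizes $S/k$. The Cramér–Lundberg results (Asmussen 2003) state that

$$P[Z>t]\le e^{-\gamma t},\qquad P[Z>t]\sim c_Ze^{-\gamma t},\qquad c_Z=\frac{1-\rho}{\rho\, m'(\gamma/k)-1}. \tag{2}$$

We define the prefactor of an algorithm $\pi$ and its optimal value by

$$c(\pi)=\limsup_{t\to\infty}e^{\gamma t}P[R>t],\qquad c^*=\inf_\pi c(\pi),$$

and we set $ATIR(\pi)=1-c(\pi)/c(LWL)$. Random has decay rate $\gamma/k$, so its prefactor is infinite.

**The Leash algorithm.** Sort the jobs by $s(L)$, breaking ties at random, and cut them into $k$ *classes* that each carry a share $1/k$ of the load. Let $q_1\ge\dots\ge q_k>0$ be the fractions of jobs in these classes. Define

$$G_k=k(q_1\cdots q_k)^{1/k},\qquad b_j=\frac{E[S^2]}{2k(1-\rho)}\log\frac{G_k}{kq_j}.$$

The vector $b\in H$ holds the target offsets. Leash$(h,K)$ operates as follows.

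- If some workload is at most $K$, use LWL.
- Otherwise send a class-$j$ job to server $j$, unless $W_j-b_j>\min_i(W_i-b_i)+h$. In that case divert it to a server that attains this minimum.

We will often use two identities. The first is a work decomposition of a known kind (Boxma and Groenendijk 1987, Scully et al. 2020, Yu et al. 2025).

**Lemma 1.** *For any algorithm the following hold.*

*(i) $\bar W$ is distributed as $Z+Y$, with $Y$ independent of $Z$ and $P[Y\in\cdot\,]=E[I;\bar W\in\cdot\,]/(k(1-\rho))$.*

*(ii) For $\theta>0$,*

$$\sum_iE[e^{\theta W_i};W_i>0]=\frac\lambda\theta E[e^{\theta W_J}(e^{\theta S}-1)]\le\frac\lambda\theta E[e^{\theta R}].$$

*Proof.* For $\theta<0$ the bounded process $e^{\theta\bar W}$ has zero mean drift, so

$$\big(\theta-\lambda(m(\theta/k)-1)\big)E[e^{\theta\bar W}]=\theta E[e^{\theta\bar W}I/k].$$

Dividing by $\theta$ and letting $\theta\uparrow0$ gives $E[I]=k(1-\rho)$. Part (i) then follows from the Pollaczek–Khinchine formula.

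By level crossing, the densities of the $k$ workloads at $u>0$ add up to $\lambda P[W_J\le u<W_J+S]$. Multiplying by $e^{\theta u}$ and integrating gives (ii). ∎

We say that $\pi$ has *full decay rate* if $E[e^{\theta R}]<\infty$ for all $\theta<\gamma$. By Lemma 1 no larger rate is possible. By (ii) and $R\le\max_iW_i+S$, full decay rate is equivalent to $E[e^{\theta W_i}]<\infty$ for all $i$ and all $\theta<\gamma$.

If a server is idle, then $\bar W\le(1-1/k)\max_iW_i$. An algorithm with full decay rate therefore has a finite *idling factor*

$$a(\pi)=E[e^{\gamma Y}]=\frac{E[e^{\gamma\bar W}I]}{k(1-\rho)}\ge1 .$$

Lemma 1(i), (2) and dominated convergence give

$$P[\bar W>t]\sim c_Z\,a(\pi)e^{-\gamma t}. \tag{3}$$

Let $a^*$ be the infimum of $a(\pi)$ over the algorithms with full decay rate.

## 3. The Optimal Prefactor at a Fixed Load

In this section we show that small and large workloads can be dealt with separately. While the workloads are small, the dispatcher affects the tail through the idling factor. While they are large, no server idles and only the offsets matter. As in Yu and Scully (2024), we relate the latter regime to a finite problem with exponential costs.

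Let $\beta=\lambda/(\lambda+\gamma)=1/m(\gamma/k)$, and let $e_j$ be the $j$-th unit vector. For $y\in\mathbb R^k$ set $v_0(y)=0$ and

$$v_N(y)=E\Big[\min_jE\big[e^{\gamma(y_j+S)}+\beta v_{N-1}(y+Se_j)\,\big|\,L\big]\Big]. \tag{4}$$

This function is nondecreasing in $y$ and $N$, and $v_N(y+u\mathbf 1)=e^{\gamma u}v_N(y)$.

Recursion (4) solves the following *offset problem*. Under a tilted measure $\tilde P$, the pairs $(L_n,S_n)$ are i.i.d. with density $\beta e^{\gamma S/k}$ relative to their original distribution. The offsets evolve as

$$x_{n+1}=x_n+S_n(e_{J_n}-\mathbf 1/k).$$

Job $n$ costs $c_n=E[e^{\gamma(x_{n,J_n}+S_n)}\mid\text{past}]$, computed with the original distribution of job $n$. The likelihood ratio of the first $n$ jobs is $\beta^ne^{\gamma(S_0+\dots+S_{n-1})/k}$. Hence, for $x_0\in H$, $v_N(x_0)$ is the least possible value of $\tilde E[c_0+\dots+c_{N-1}]$.

An LWL decision costs $m(\gamma)e^{\gamma\min_ix_i}\le m(\gamma)$. The sequence $\sup_Hv_N$ is therefore finite, and it is subadditive, so we can define

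$$g=\lim_{N\to\infty}\frac1N\sup_{x\in H}v_N(x)=\inf_N\frac1N\sup_{x\in H}v_N(x). \tag{5}$$

A *periodic rule* bases its decision on the offsets, the type, and a counter that increases by one, modulo some integer, with each job. It has *rate at most $g'$* if, for every $\epsilon>0$, there is an $M$ such that $M$ jobs have expected cost at most $M(g'+\epsilon)$ from all initial offsets and counter values. In the actual queue the counter is the index of the job within its busy cycle.

Let $d$ be the span of $S$ if $S$ is lattice, and let $d=0$ otherwise.

**Lemma 2.** *(i) For any compact $\mathcal K\subset H$, we have $\liminf_N\min_{x\in\mathcal K}v_N(x)/N\ge e^{-\gamma d}g$.*

*(ii) For every $\epsilon>0$ there exist $B$ and a $B$-capped periodic rule with rate at most $g+\epsilon$.*

The proof, in Section EC.1, steers the offsets close to a given target. The next lemma shows that changing an algorithm late in a busy cycle hardly affects its idling factor.

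**Lemma 3.** *A $B$-capped dispatcher that restarts with each busy cycle has a steady state with full decay rate.*

*Further, let $\pi$ be a Markov algorithm with full decay rate. Let $\pi_r$ follow $\pi$ for the first $r$ jobs of each busy cycle and a fixed $B$-capped periodic rule afterwards. Then $\pi_r$ has a steady state with full decay rate, and $a(\pi_r)\to a(\pi)$ as $r\to\infty$.*

The proof is a drift argument, given in Section EC.2.

**Lemma 4.** *Let $\pi$ have full decay rate, and let $\sigma$ be a $B$-capped periodic rule with rate at most $g'$. Suppose that, apart from the first $r\ge0$ jobs of each busy cycle, $\pi$ is $B$-capped and follows $\sigma$ whenever all workloads exceed some $K\ge0$. Then $c(\pi)\le c_Z\,a(\pi)\,g'$.*

The difficulty here is that the offsets and $\bar W$ are dependent. While all servers are busy, however, the interarrival times move $\bar W$ without affecting the offsets. Section EC.3 shows that this smooths out the dependence.

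**Theorem 1.** *Under (A),*

$$e^{-\gamma d}\,c_Z\,a^*g\ \le\ c^*\ \le\ c_Z\,a^*g .$$

*In particular, for non-lattice sizes $c^*=c_Z\,a^*g$, with $g=\lim_Nv_N(0)/N$.*

*Proof.* For the upper bound, take a Markov algorithm $\pi$ with full decay rate and a rule from Lemma 2(ii). Lemmas 3 and 4 give

$$c(\pi_r)\le c_Z\,a(\pi_r)(g+\epsilon)\to c_Z\,a(\pi)(g+\epsilon).$$

For the lower bound, let $c(\pi)<\infty$, so that $\pi$ has full decay rate. Integrating the tails of $R$ and $\bar W$ gives

$$\limsup_{\theta\uparrow\gamma}\Big(1-\frac\theta\gamma\Big)E[e^{\theta R}]\le c(\pi),\qquad \lim_{\theta\uparrow\gamma}\Big(1-\frac\theta\gamma\Big)E[e^{\theta\bar W}]=c_Z\,a(\pi). \tag{6}$$

Define $v_N^\theta$ by (4), with $\theta$ and $\lambda/(\lambda+\theta)$ in place of $\gamma$ and $\beta$. If $\tau_n$ is the time between arrivals $n$ and $n+1$, then $W_{n+1}\ge W_n+S_ne_{J_n}-\tau_n\mathbf 1$. Induction on $N$ shows that the conditional mean of $\sum_{n<N}e^{\theta R_n}$, given the past of job $0$, is at least $v_N^\theta(W_0)$. By stationarity,

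$$N\,E[e^{\theta R}]\ge E\big[e^{\theta\bar W}v_N^\theta(X)\big]. \tag{7}$$

As $\theta\uparrow\gamma$, $v_N^\theta\to v_N$ uniformly on compact sets. This follows from dominated convergence, since under any decisions the terms $y_j+S$ that occur in (4) are at most $\|x\|_\infty+S_0+\dots+S_{N-1}$ in absolute value.

Moreover, Lemma 1(ii) gives

$$e^{\theta D}E[e^{\theta\bar W};\max_iX_i>D]\le k+\frac\lambda\theta E[e^{\theta R}].$$

Combining this with (6) and (7), we find

$$c(\pi)\ge\Big(c_Z\,a(\pi)-\frac\lambda\gamma c(\pi)e^{-\gamma D}\Big)\min_{x\in H:\ \max_ix_i\le D}\frac{v_N(x)}N .$$

Let $N\to\infty$ using Lemma 2(i), and then let $D\to\infty$. The expression for $g$ when $d=0$ also follows from Lemma 2(i). ∎

## 4. Heavy Traffic Regime

From now on $k$ and the distribution of $(L,S)$ are fixed, $m(\theta)<\infty$ for some $\theta>0$, and $\rho\uparrow1$. Then (A) holds for $\rho$ close to one, and a Taylor expansion gives

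$$\gamma\sim\frac{2k(1-\rho)}{E[S^2]},\qquad c_Z\to1,\qquad e^{\gamma b_j}\to\frac{G_k}{kq_j}. \tag{8}$$

We first describe the limit of the offset problem. A *split* is a possibly randomized assignment $J$ of types to servers. It sends a fraction $P_j=P[J=j]$ of the jobs and a fraction $\ell_j=E[S;J=j]$ of the load to server $j$.

A *cycle* consists of a periodic, piecewise continuous choice of splits $(P(t),\ell(t))$ and a periodic path $z(t)\in H$ with

$$\dot z_j(t)=\ell_j(t)-1/k .$$

Here $z$ stands for the offsets multiplied by $\gamma$. Writing $\langle\cdot\rangle$ for the average over a period, we define

$$\Gamma_k=\inf_{\text{cycles}}\Big\langle\sum_jP_je^{z_j}\Big\rangle. \tag{9}$$

**Lemma 5.** *As $\rho\uparrow1$, $a(LWL)\to1$. The same holds for Leash$(h,K)$ if $\gamma h\to0$ and $\gamma K\to\infty$.*

**Lemma 6.** *As $\rho\uparrow1$, $g\to\Gamma_k$.*

Lemma 5 holds because LWL has time to remove the gaps before any server idles. Lemma 6 is a law of large numbers, combined with a bound that keeps the offsets from escaping. The proofs are in Sections EC.4 and EC.5.

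**Theorem 2.** *For any light-tailed job size distribution, any types and any $k\ge2$,*

$$\lim_{\rho\uparrow1}c^*=\Gamma_k,\qquad\lim_{\rho\uparrow1}c(LWL)=1 .$$

*Hence the supremum of the ATIR over all algorithms tends to $1-\Gamma_k$.*

*Proof.* We have $1\le a^*\le a(LWL)$ and $\gamma d\to0$. The first limit therefore follows from Theorem 1, (8) and Lemmas 5 and 6.

Under LWL, $R\le\bar W+S$, so (3) gives $c(LWL)\le c_Z\,a(LWL)\,m(\gamma)\to1$. Further, $S$ is independent of $W_J$. Lemma 1(ii) and Jensen's inequality then give

$$E[e^{\theta R}]\ge E[e^{\theta W_J}]\ge\frac{\theta\,(E[e^{\theta\bar W}]-1)}{\rho\,(m(\theta)-1)}.$$

By (6), $c(LWL)\ge c_Z\gamma/(\rho(m(\gamma)-1))\to1$. ∎

**Theorem 3.** *Let the job sizes be light-tailed. If $h\to\infty$, $(1-\rho)h\to0$ and $(1-\rho)K\to\infty$ as $\rho\uparrow1$, then*

$$\liminf_{\rho\uparrow1}ATIR(\mathrm{Leash}(h,K))\ge1-G_k=1-k(q_1\cdots q_k)^{1/k}.$$

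*Proof.* Leash is $B$-capped with $B=h+\max_jb_j$. By Lemmas 3 to 5 and Theorem 2, it suffices to show that the rule it uses above $K$ has rate at most $G_k+o(1)$. Below, $C$ denotes constants that do not depend on $\rho$.

Let $\xi=x-b\in H$ and $\Delta=\max_i\xi_i-\min_i\xi_i$. Every job goes to a server with $\xi_J\le\min_i\xi_i+h\le h$. By (8), its cost is at most $Ce^{\gamma\min_i\xi_i}\le C$. If $\Delta\le h$, no class is diverted and the cost is at most

$$e^{\gamma h}\sum_je^{\gamma b_j}E[e^{\gamma S};\text{class }j]=G_k+o(1).$$

It remains to show that $\Delta>h$ is rare. A job changes $\|\xi\|_2^2$ by $2S\xi_J+(1-1/k)S^2$. Since $\tilde E[S;\text{class }j]=1/k+O(\gamma)$ and $\sum_j\xi_j=0$, the mean change without diversions would be at most $C+C\gamma\Delta$.

Diversions only lower $\xi_J$. If $\Delta>h$, the class of the server with the largest $\xi_j$ is diverted, which lowers the mean change by at least $\Delta/k$. For $\rho$ close to one the mean change is thus at most

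$$C-\frac h{2k}\,1(\Delta>h).$$

Among $M$ jobs, the expected number that see $\Delta>h$ is therefore at most $2k(\|\xi_0\|_2^2+CM)/h$.

Apply this bound from the first job for which the cost bound $Ce^{\gamma\min_i\xi_i}$ exceeds $G_k$. Earlier jobs cost at most $G_k$. At that job $\xi$ lies in a bounded set that depends neither on the initial offsets nor on $M$. Letting $M\to\infty$ shows that the rate is at most $G_k+o(1)+C/h$. ∎

## 5. Optimality of Leash

In this section we compare $G_k$ with $\Gamma_k$. For any cycle and any continuous function $f$, the product $f(z_j)\dot z_j$ averages to zero. Hence

$$\langle\ell_jf(z_j)\rangle=\frac1k\langle f(z_j)\rangle,\qquad\text{and in particular}\qquad\Big\langle\sum_j\ell_jz_j\Big\rangle=0. \tag{10}$$

Note that $G_k$ is the least cost of a cycle with constant $z$. Such a cycle has equal loads, so it is best to send class $j$ to the server with the $j$-th smallest offset $z_{(j)}$. The inequality of arithmetic and geometric means then gives

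$$\sum_jq_je^{z_{(j)}}\ge G_k, \tag{11}$$

with equality when $e^{z_{(j)}}=G_k/(kq_j)$.

Define $\Gamma_\infty=\exp(-E[s(L)\log s(L)])$. For two types, $1-\Gamma_\infty$ is exactly the Nudge\*$(M_{opt})$ limit (1).

**Theorem 4.** *For light-tailed job sizes the following hold.*

*(i) $\Gamma_\infty\le\Gamma_k\le G_k$, and $G_k\to\Gamma_\infty$ as $k\to\infty$. If $s(L)$ is constant within each class, then $\Gamma_k=G_k=\Gamma_\infty$.*

*(ii) If $k=2$, or if $s(L)$ takes a single value on the classes $2,\dots,k-1$, then $\Gamma_k=G_k$. In particular, for two servers Leash is optimal in heavy traffic, and the optimal ATIR tends to $1-2\sqrt{q_1q_2}$.*

*(iii) LWL is optimal in heavy traffic if and only if $s(L)$ is almost surely constant.*

*Proof.* (i) For any split, two applications of Jensen's inequality give

$$\log\sum_jP_je^{z_j}\ \ge\ \sum_j\ell_jz_j-\sum_j\ell_j\log\frac{\ell_j}{P_j}\ \ge\ \sum_j\ell_jz_j+\log\Gamma_\infty .$$

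The second step uses $\ell_j/P_j=E[s(L)\mid J=j]$. Averaging over a cycle, using (10) and Jensen's inequality once more, yields $\Gamma_k\ge\Gamma_\infty$. Constant cycles give $\Gamma_k\le G_k$.

Let $\hat s(u)$ be the value of $s(L)$ at the $u$-quantile of the load. Then

$$q_j=\int_{(j-1)/k}^{j/k}\frac{du}{\hat s(u)},\qquad\log\Gamma_\infty=-\int_0^1\log\hat s(u)\,du,\qquad \log G_k=\frac1k\sum_j\log(kq_j).$$

This gives $G_k=\Gamma_\infty$ when $\hat s$ is constant on each class. In general $\hat s$ is nondecreasing and $q_1\le1$, so

$$\log G_k\le\frac{\log k}k-\int_0^{1-1/k}\log\hat s(u)\,du\ \to\ \log\Gamma_\infty .$$

(ii) In both cases there is an $s_0>0$ such that $s(L)\le s_0$ on class $1$, $s(L)\ge s_0$ on class $k$, and $s(L)=s_0$ on all other classes. For any split,

$$\begin{aligned}\sum_jP_je^{z_j}&=\frac1{s_0}\sum_j\ell_je^{z_j}+E\Big[\Big(1-\frac{s(L)}{s_0}\Big)e^{z_J}\Big]\\&\ge\frac1{s_0}\sum_j\ell_je^{z_j}+\Big(q_1-\frac1{ks_0}\Big)e^{z_{(1)}}-\Big(\frac1{ks_0}-q_k\Big)e^{z_{(k)}}.\end{aligned}$$

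The other classes have $q_j=1/(ks_0)$. By (10), the last expression therefore has the same average as $\sum_jq_je^{z_{(j)}}$, and (11) applies.

(iii) If $s(L)$ is constant, then $\Gamma_k=1$ by (i). Otherwise $q_1>q_k$, so $\Gamma_k\le G_k<1$. ∎

The table evaluates these heavy traffic formulas. Its first two rows use the parameters of the examples in Charlet and Van Houdt (2024).

| Jobs | Optimal ATIR, $k=2$ | Optimal ATIR, $k\to\infty$ |
|---|---|---|
| Two types, $p=2/3$, $s_2/s_1=4$ | 0.134 | 0.206 |
| Two types, $p=9/10$, $s_2/s_1=10$ | 0.414 | 0.434 |
| Known exponential sizes | 0.221 | 0.345 |

In the first row the short type carries a third of the load. Three FCFS servers therefore already achieve the value $0.206$ that Nudge\*$(M_{opt})$ achieves on a single server.

## 6. Two Job Types: When the Gaps Should Oscillate

One might expect that $\Gamma_k=G_k$ always holds. In this section we show that this can fail as soon as $k\ge3$. A server that is shared by both types can take its short jobs while its workload is low and its long jobs while it is high, with the other servers absorbing the difference.

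**Theorem 5.** *Let the job sizes be light-tailed, and let $s(L)$ take two values $s_1<s_2$. Let $\alpha\in(0,1)$ be the share of the load of the short type.*

*(i) $\Gamma_k=G_k$ if and only if $k\alpha\le1$, $k\alpha\ge k-1$, or $k\alpha$ is an integer.*

*(ii) Fix $\delta>0$, and let $k\to\infty$ through values for which $k\alpha$ is at distance at least $\delta$ from the integers. Then*

$$G_k-\Gamma_\infty=\Theta(k^{-1}),\qquad\Gamma_k-\Gamma_\infty=\Theta(k^{-4/3}).$$

*Proof.* Write $k\alpha=i+f$, with $i$ an integer and $0\le f<1$.

(i) The three listed cases are covered by Theorem 4. In any other case the best constant cycle has $i\ge1$ servers for type 1, $k-i-1\ge1$ servers for type 2, and one shared server with offset $z^0$.

We perturb this cycle sinusoidally, a standard device in periodic control (Bittanti et al. 1973). Fix a small $\eta>0$. Give the shared server the type-1 load $f/k+\eta\cos\omega t$ and the type-2 load $(1-f)/k+\eta\sin\omega t$. Spread the rest of each type evenly over its own servers.

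Each offset can be taken to fluctuate around its old value with mean zero and amplitude $O(1/\omega)$. By (10), the average cost of a server with a single type changes by $O(\omega^{-2})$. The shared server has offset $z^0+(\eta/\omega)(\sin\omega t-\cos\omega t)$, so its average cost changes by

$$e^{z^0}\frac{\eta^2}{2\omega}\Big(\frac1{s_2}-\frac1{s_1}\Big)+O(\omega^{-2}).$$

The total change is negative for large $\omega$, so $\Gamma_k<G_k$.

(ii) The claim on $G_k$ follows from the strict concavity of the logarithm, as

$$\log\frac{G_k}{\Gamma_\infty}=\frac1k\Big[\log\Big(\frac f{s_1}+\frac{1-f}{s_2}\Big)+f\log s_1+(1-f)\log s_2\Big].$$

For $\Gamma_k$, rescale time so that $\dot z_j=k\ell_j-1$. Let $\ell_{jr}$ be the type-$r$ load sent to server $j$. Set $z_r^*=\log(\Gamma_\infty s_r)$, so that $\alpha z_1^*+(1-\alpha)z_2^*=0$. With $\phi(u)=e^u-1-u$, (10) shows that a cycle costs $\Gamma_\infty(1+\mathcal E)$, where

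$$\mathcal E=\Big\langle\sum_{j,r}\ell_{jr}\,\phi(z_j-z_r^*)\Big\rangle .$$

*Upper bound.* Let $T=k^{1/3}$ and $\zeta=z_2^*-z_1^*$. One server repeats four phases:

1. It stays at $z_1^*$ for a time $fT$, with type-1 load $1/k$.
2. It rises to $z_2^*$ in a time $\zeta$, with type-2 load $2/k$.
3. It stays there for a time $(1-f)T-2\zeta$, with type-2 load $1/k$.
4. It returns to $z_1^*$ in a time $\zeta$, with no load.

The rest of type 1 is spread evenly over $i$ servers, and the rest of type 2 over $k-i-1$ servers. All offsets then have period $T$. Start the two groups at $z_1^*$ and $z_2^*$, shifted by a common $O(1/k)$ so that $z\in H$. They stay within $O(T/k)$ of these values. Hence

$$\mathcal E=O(T^2/k^2)+O(1/(kT))=O(k^{-4/3}).$$

*Lower bound.* Take any cycle, and let $C$ denote constants that depend only on $s_1,s_2$ and $\alpha$. Put $w(z)=\min\{1,(z-z_1^*)^2,(z-z_2^*)^2\}$. By (10),

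$$\Big\langle\sum_j(k\ell_j+1)w(z_j)\Big\rangle\le Ck\mathcal E .$$

Let $\chi:\mathbb R\to[0,1]$ be smooth with compact support, equal to one near $z_1^*$ and to zero near $z_2^*$. Let $F(z)=(z-z_1^*)\chi(z)$. The functions $|\chi'|$, $|F'-\chi|$, $F^2$ and $\min(\chi,1-\chi)$ are all at most $Cw$. In addition, $1-\chi(z)\le C\phi(z-z_1^*)$ and $\chi(z)\le C\phi(z-z_2^*)$.

Define $\nu=\sum_j\chi(z_j)$, a smooth count of the servers near $z_1^*$, and $\Phi=\sum_jF(z_j)$. The bounds above give

$$\langle|\dot\nu|\rangle+\langle\operatorname{dist}(\nu,\mathbb Z)\rangle+\langle|\dot\Phi-(k\alpha-\nu)|\rangle\le Ck\mathcal E,\qquad\langle\Phi^2\rangle\le Ck^2\mathcal E. \tag{12}$$

Let $\psi$ equal $1$ on $(-\infty,i]$, equal $-1$ on $[i+1,\infty)$, and be linear in between. Then

$$(k\alpha-\nu)\psi(\nu)\ge\delta-3\operatorname{dist}(\nu,\mathbb Z).$$

For $u>0$, the derivative of $\psi(\nu)\max(-u,\min(\Phi,u))$ averages to zero. Thus

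$$\big\langle1(|\Phi|<u)\,\psi(\nu)\dot\Phi\big\rangle\le2u\langle|\dot\nu|\rangle .$$

By (12) and Markov's inequality,

$$\delta\,(1-Ck^2\mathcal E/u^2)\le C(1+u)k\mathcal E .$$

Taking $u=k^{1/3}$ gives $\mathcal E\ge\delta k^{-4/3}/C$. ∎

## 7. Conclusions and Future Work

We studied the dispatching of Poisson arrivals to FCFS servers when the workloads and the type of the incoming job are known. Under (A) and for non-lattice sizes, the infimum of the prefactor splits into an idling part and an offset part. For light-tailed sizes its heavy traffic limit is $\Gamma_k$. Leash reaches this limit for two servers and in the other cases of Theorem 4, while for $k\ge3$ oscillating gaps can be strictly better than fixed ones.

We have no closed form for $a^*$ and $g$ at a fixed load, nor for $\Gamma_k$ in general, and we do not claim that $c^*$ is attained. The heavy traffic results let $t\to\infty$ before $\rho\uparrow1$, so they give no guarantee at moderate $t$. Natural next steps are dispatchers that only see queue lengths, and systems that combine Leash with Nudge scheduling at the servers.

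# E-companion

## EC.1. Proof of Lemma 2

Let $\mathcal K_D=\{x\in H:\min_ix_i\ge-D\}$. Outside this compact set an LWL decision costs at most $m(\gamma)e^{-\gamma D}$.

(i) Fix $x^*\in H$ and $\epsilon>0$. Every open interval of length $d+\epsilon$ that lies far enough to the right contains a finite sum of points in the support of $S$ (Feller 1971, Section V.4a). So for each $x\in H$ there are a number $u$ and integers $n_1,\dots,n_k$ with the following property. For each $i$, a sum of $n_i$ sizes lies in

$$(u+x_i^*-x_i,\ u+x_i^*-x_i+d+\epsilon)$$

with positive probability.

An *attempt* sends $n_i$ jobs to server $i$, for each $i$. It *succeeds* if the resulting offsets are at most $x^*+(d+2\epsilon)\mathbf 1$. When all $k$ sums lie in their intervals, it succeeds from every start in $H$ within $\epsilon$ of $x$ in the maximum norm. Finitely many attempts thus cover $\mathcal K_D$. Their success probabilities under $\tilde P$ are at least some $p_0>0$, and their expected costs are at most some $C$.

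Now use LWL outside $\mathcal K_D$ and make attempts from inside $\mathcal K_D$, until one succeeds. Then continue optimally. By the monotonicity and scaling of $v_N$,

$$\sup_Hv_N\le Nm(\gamma)e^{-\gamma D}+C/p_0+e^{\gamma(d+2\epsilon)}v_N(x^*).$$

Divide by $N$ and let $N\to\infty$, $D\to\infty$ and $\epsilon\to0$, in this order. This proves the claim at $x^*$. It extends to compact sets because $v_N(x)\le e^{\gamma\|x-x'\|_\infty}v_N(x')$.

(ii) Pick $N$ with $\sup_Hv_N\le N(g+\epsilon/3)$, and $D$ with $m(\gamma)e^{-\gamma D}\le\epsilon/3$. For a block of $N$ jobs, use LWL until the offsets enter $\mathcal K_D$. Then act optimally for the remaining jobs, but switch back to LWL for the rest of the block once some offset exceeds $B$.

After entering $\mathcal K_D$, the offsets are at most $kD$ plus a sum of $N$ sizes. For large $B$, the probability of switching back is thus at most $\epsilon/(3m(\gamma))$. This $B$-capped strategy costs at most $N(g+\epsilon)$ from every start.

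Dynamic programming over the $B$-capped decisions gives a strategy that is at least as good and uses only the offsets, the type and the position in the block. Repeat it block after block. Among any $M$ consecutive jobs, the incomplete blocks cost at most $2Nm(\gamma)e^{\gamma B}$. Hence the rate is at most $g+\epsilon$. ∎

## EC.2. Proof of Lemma 3

Fix $\theta\in[\gamma(1-1/k),\gamma)$. Let $F(w)=\sum_ie^{\theta w_i}$ and $\kappa=\theta-\lambda(m(\theta/k)-1)>0$. Under any $B$-capped decisions, the drifts $\mathcal G$ in continuous time satisfy

$$\mathcal GF\le-\theta F+k\theta+\lambda m(\theta)e^{\theta B}e^{\theta\bar w},$$

$$\mathcal Ge^{\theta\bar w}=-\kappa e^{\theta\bar w}+\theta\frac Ike^{\theta\bar w}\le-\kappa e^{\theta\bar w}+\theta F^{1-1/k}.$$

Let $V=F+\kappa^{-1}\lambda m(\theta)e^{\theta B}e^{\theta\bar w}$. For some constants $C_0$ and $u$ we then have

$$\mathcal GV\le-\frac\theta2F+C_0\,1(\max_iw_i\le u).$$

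From a state with $\max_iw_i\le u$, the system empties within time $u$ with probability at least $e^{-\lambda u}$. The mean time spent in such states before the emptying time $T_0$ is therefore at most $ue^{\lambda u}$. Since $V$ is nonnegative and at most a multiple of $F$, Dynkin's formula with localization gives

$$E_w\int_0^{T_0}F(W(t))\,dt\le CF(w). \tag{13}$$

As $F\ge1$, busy cycles have finite mean, and $E[F(W)]<\infty$ by the renewal reward theorem. This proves the first claim.

Next, number the jobs in a busy cycle of $\pi$ as $0,\dots,N_c-1$. The algorithms $\pi$ and $\pi_r$ agree until job $r$ arrives, and they agree on the whole busy cycle if $N_c\le r$. Since

$$\sum_rE[F(W_r);N_c>r]=E[N_c]\,E[F(W)]<\infty,$$

the terms of this sum tend to zero.

By (13), the expected integral of $F$ under $\pi_r$, from the arrival of job $r$ until the system empties, is at most $Cm(\theta)E[F(W_r);N_c>r]$. This is finite, so $\pi_r$ has a steady state with full decay rate. It also tends to zero as $r\to\infty$. The same integral under $\pi$ tends to zero by dominated convergence.

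Finally, $e^{\gamma\bar w}I\le kF$ and $1\le F$. So the mean integral of $e^{\gamma\bar W}I$ over a busy cycle and the mean length of a busy cycle both converge to their values under $\pi$. The renewal reward theorem gives $a(\pi_r)\to a(\pi)$. ∎

## EC.3. Proof of Lemma 4

Fix $\epsilon>0$, and take $M$ from the definition of the rate. Consider a *free* system that starts with the workloads and counter seen by job $0$ in steady state. It receives the same jobs, always follows $\sigma$, and lets all workloads decrease at rate one, even below zero. Let $R_i'$ be its response times.

We have $R_i=R_i'$ unless one of the following occurs.

- One of the jobs $0,\dots,i$ is among the first $r$ of its busy cycle. Then $R_i\le S_{-r}+\dots+S_i$.
- This is not the case, but some job $j\in\{0,\dots,i\}$ sees a workload of at most $K$. Then $R_i\le K+B+(1-1/k)\|W_j\|_\infty+S_j+\dots+S_i$.

By (A) and the full decay rate, each of these finitely many bounds has an exponential moment of order above $\gamma$. For any fixed $n\ge2$, stationarity therefore gives

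$$P[R>t]\le\frac1M\sum_{i=n}^{n+M-1}P[R_i'>t]+o(e^{-\gamma t}). \tag{14}$$

Write $R_i'=V-A+Q_i$, where $V=\bar W_0+(S_0+\dots+S_{n-1})/k$ and $A=\tau_0+\dots+\tau_{n-1}$. Thus $V-A$ is the mean workload seen by job $n$ in the free system. Let $\xi$ denote the offsets and counter that this job sees.

The free offsets do not depend on the interarrival times. Hence $A$ is independent of $(V,\xi,Q_i)$. Given $(V,\xi)$, the distribution of $Q_i$ depends only on $\xi$. Define

$$\psi_\xi(u)=\frac{e^{\gamma u}}M\sum_{i=n}^{n+M-1}P[Q_i>u\mid\xi],\qquad\bar\psi(u)=e^{\gamma u}P[B+S_1+\dots+S_M>u].$$

The cap gives $\psi_\xi\le\bar\psi$, and $\bar\psi$ decays exponentially in both directions. As $E[e^{-\gamma\tau_i}]=\beta$, the sum $\sum_iE[e^{\gamma Q_i}\mid\xi]$ is the expected cost of $M$ jobs in the offset problem. Hence $\int\psi_\xi\le(g'+\epsilon)/\gamma$.

Let $p_n$ be the density of the negative of an Erlang variable with $n$ phases and rate $\lambda+\gamma$. Then $e^{\gamma u}P[-A\in du]=\beta^np_n(u)\,du$. The average in (14) thus equals

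$$e^{-\gamma t}\beta^nE\big[e^{\gamma V}(\psi_\xi*p_n)(t-V)\big].$$

Whatever the value of $\xi$,

$$(\psi_\xi*p_n)(v)\le\Psi(v):=\frac{g'+\epsilon}\gamma\,p_n(v)+\int\bar\psi(u)\,|p_n(v-u)-p_n(v)|\,du .$$

The function $\Psi$ is continuous and decays exponentially in both directions.

By (3), $P[V>v]\sim c_Z\,a(\pi)\beta^{-n}e^{-\gamma v}$. So the measure $\beta^ne^{\gamma v}P[V\in dv]$ has bounded mass on unit intervals. Shifted by $t\to\infty$, it converges vaguely to $\gamma c_Z\,a(\pi)$ times Lebesgue measure. It follows that

$$c(\pi)\le\gamma c_Z\,a(\pi)\int\Psi=c_Z\,a(\pi)\Big(g'+\epsilon+\gamma\int\bar\psi(u)\,\|p_n(\cdot-u)-p_n\|_1\,du\Big).$$

Since $p_n$ is unimodal, the norm is at most $2|u|\max p_n$, and $\max p_n\to0$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

## EC.4. Proof of Lemma 5

Fix $\eta>0$ with $m(\eta)<\infty$. Let $U=\sum_ie^{\eta X_i}$ and $r_0=1-m(-\eta/k)>0$.

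Between arrivals $U$ does not increase, because busy servers have larger offsets than idle ones. An arrival changes $U$ into $e^{-\eta S/k}\big(U+e^{\eta X_J}(e^{\eta S}-1)\big)$. Under $B$-capped decisions we therefore have

$$\mathcal GU\le-\lambda r_0U+\lambda m(\eta)e^{\eta B}. \tag{15}$$

Starting from an empty system and applying Fatou's lemma gives $E[U]\le m(\eta)e^{\eta B}/r_0$ in steady state. For LWL we have $B=0$, so $E[U]$ is bounded uniformly in $\rho$.

For Leash we have $B=O(1/\gamma)$. If a server is idle at time $0$, its workload was at most $K$ throughout $[-K,0]$. On that event, the state at time $0$ equals that of an LWL system started from the state at time $-K$. Applying (15) with $B=0$ to this LWL system gives

$$E[U;I>0]\le\frac{m(\eta)}{r_0}\big(1+e^{\eta B-\lambda r_0K}\big).$$

This is bounded as $\rho\uparrow1$, since $\gamma K\to\infty$.

In both cases $E[U;I>0]\le C$ for some $C\ge1$. When $I>0$ we have $\bar W\le k\max_iX_i$. Hence

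$$P[Y>u]\le\min\Big(1,\frac{Ce^{-\eta u/k}}{1-\rho}\Big),$$

and therefore

$$1\le E[e^{\gamma Y}]\le\Big(\frac C{1-\rho}\Big)^{k\gamma/\eta}\frac1{1-k\gamma/\eta}.$$

The right-hand side tends to one by (8). ∎

## EC.5. Proof of Lemma 6

A split that ignores the types can realize any probability vector $\ell$. Two points of $H$ with maximum norm at most $D$ can therefore be joined along a straight line in time $2kD$, at a total cost of at most $2kDe^D$.

*Upper bound.* Fix a cycle with average cost $\Gamma'$, a number $D\ge\|z(0)\|_\infty$ and a horizon $T$. Let $N=\lceil T/\gamma\rceil$. From any start, use LWL until $\min_i\gamma x_i\ge-D$. Each of these jobs costs at most $m(\gamma)e^{-D}$, and afterwards $\|\gamma x\|_\infty\le kD$.

Let $\hat z$ be the path that moves straight from $\gamma x$ to $z(0)$ in time $2k^2D$ and then repeats the cycle. Renumber the remaining jobs from $0$, and dispatch job $n$ with the split that this path uses at time $\gamma n$. These decisions are independent, so the expected cost of job $n$ is

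$$\sum_jE[e^{\gamma S_n};J_n=j]\;e^{\gamma x_j}\prod_{i<n}\beta\big(1+E[e^{\gamma S_i}-1;J_i=j]\big).$$

The $i$-th factor of the product equals $\exp\big(\gamma(\ell_j(\gamma i)-1/k)+O(\gamma^2)\big)$. The cost is therefore

$$\sum_jP_j(\gamma n)e^{\hat z_j(\gamma n)}+o(1),$$

uniformly in $x$ and in $n\le N$. By (5),

$$\limsup_{\rho\uparrow1}g\le e^{-D}+\Gamma'+O(1/T).$$

Let $T\to\infty$ and then $D\to\infty$, and take the infimum over cycles.

*Lower bound.* Take an optimal strategy for $v_N(0)$, and let $z_n=\gamma x_n$. Given the past, the decision for job $n$ is a split $(P_n,\ell_n)$, and

$$c_n\ge\sum_jP_{n,j}e^{z_{n,j}}.$$

Under $\tilde P$, the increment $z_{n+1}-z_n$ has conditional mean $\gamma(\ell_n-\mathbf 1/k)+O(\gamma^2)$ and conditional second moment $O(\gamma^2)$. The constants here do not depend on the split.

We first bound the offsets. Pick $s'$ with $E[S;S>s']\le1/(2k)$, so that $\ell_{n,j}\le s'P_{n,j}+1/(2k)$. For small $\gamma$, the conditional mean increment of $\frac12\sum_j(z_{n,j}^+)^2$ is then at most

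$$\gamma\Big(s'c_n+1-\frac1{4k}\sum_jz_{n,j}^+\Big).$$

Sum over $n$, and use $v_N(0)\le Nm(\gamma)$ and the fact that $\|z\|_\infty\le\sum_jz_j^+$ on $H$. This gives

$$\sum_{n<N}\tilde E\|z_n\|_\infty\le C_1N, \tag{16}$$

where $C_1$ does not depend on $N$ or on small $\gamma$.

Now fix $D>2C_1$ and $\epsilon\in(0,1)$, and put $C_2=2k(D+1)e^{D+1}$. We may assume $\Gamma_k>0$. Fix $T>C_2/\Gamma_k$, and let $M=\lceil T/\gamma\rceil$. For $n<N-M$, let $\hat z$ start at $z_n$ and use the splits of jobs $n,\dots,n+M-1$, each for a time $\gamma$.

Call $n$ *good* if $\|z_n\|_\infty\le D$, $\|z_{n+M}\|_\infty\le D$, and $\hat z(t)$ stays within $\epsilon$ of $z_{n+\lfloor t/\gamma\rfloor}$ for all $t\le\gamma M$. By Doob's inequality, the last condition fails with probability $o(1)$ as $\gamma\to0$, uniformly in $n$ and $N$. By (16), the expected number of good $n$ is at least

$$(N-M)(1-o(1))-2C_1N/D .$$

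For a good $n$, a straight line of cost at most $C_2$ closes $\hat z$ into a cycle. Definition (9) then gives

$$\gamma\sum_{i=n}^{n+M-1}c_i\ge e^{-\epsilon}(\Gamma_k\gamma M-C_2).$$

Sum over the good $n$, take expectations, and note that each $c_i$ is counted at most $M$ times. Since $g\ge\limsup_Nv_N(0)/N$, we obtain

$$\liminf_{\rho\uparrow1}g\ge e^{-\epsilon}\Big(\Gamma_k-\frac{C_2}T\Big)\Big(1-\frac{2C_1}D\Big).$$

Let $T\to\infty$, then $D\to\infty$ and $\epsilon\to0$. ∎
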